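# Backstepping Temporal Difference Learning Converges: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Backstepping temporal-difference learning (BTD) is a family of off-policy algorithms with linear function approximation that contains GTD2. Lim and Lee (2023) showed that every member of the family converges with probability one, using LaSalle's invariance principle and the Borkar–Meyn theorem. We give a short proof of the same theorem from first principles. One quadratic expansion is used twice: its expectation shows that a weighted sum of squared errors is finite, and its truncated square shows that the error tends to zero. No differential equation, eigenvalue computation or martingale theorem is needed. The argument also covers single time-scale TDC and TDC++.

## 1 Introduction

Temporal-difference (TD) learning (Sutton, 1988) is a basic method of policy evaluation in reinforcement learning. With linear function approximation and off-policy data, it can diverge (Baird, 1995). The algorithms GTD2 and TDC (Sutton et al., 2009) restore convergence by carrying an auxiliary vector. Lim and Lee (2023) derived algorithms of this kind by backstepping, a design method from nonlinear control. Their main result, Theorem 3.1 of that paper, is that the resulting algorithm BTD converges almost surely for every value of its real parameter.

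Their proof rests on two general theorems. The squared error of the mean dynamics is dissipated only through the auxiliary vector, so LaSalle's principle is used to show that the limiting O.D.E. is stable. The theorem of Borkar and Meyn (2000) then gives boundedness and convergence of the random iterates. The purpose of this paper is to replace both by a direct calculation. Our contributions are the following:

- We prove the convergence theorem for BTD for all parameters, initial points and Robbins–Monro step-sizes. Apart from taking expectations, the only probabilistic fact used is that a nonnegative series with summable expectations is almost surely finite.
- We show that the same proof applies to single time-scale TDC and TDC++.

We close the introduction with the earlier work on which the proof draws. The change of coordinates is that of Lim and Lee (2023). Adding the squared vector field to the squared error gives the strict Lyapunov function that Cherukuri et al. (2018, Theorem 5.1) found for deterministic saddle-point flows. The last step is a discrete form of Barbalat's lemma. Such statements appear in Alber et al. (1998) and have been applied to stochastic optimization by Mairal (2013) and Orabona (2020). Proving them by taking a power is familiar in continuous time (Tao, 1997). What we add is the observation that these devices, together with a truncation that makes a prior boundedness argument unnecessary, give the whole theorem. None of these results is assumed below. Section 4 compares the proof with the existing ones.

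## 2 Preliminaries

### 2.1 Markov decision process

The setting is that of Lim and Lee (2023). A Markov decision process (MDP) has finite state and action spaces, transition kernel $\mathcal P$, reward function $r(s,a,s')$ and discount factor $\gamma\in(0,1)$. The target policy $\pi$ has state transition matrix $P^\pi$ and expected reward vector $R^\pi$. The behavior policy $\mu$ has stationary distribution $d^\mu$, and $D^\mu:=\operatorname{diag}(d^\mu)$. As importance sampling requires, $\mu(a|s)>0$ whenever $\pi(a|s)>0$. Each state has a feature vector $\phi(s)\in\mathbb R^n$, and $\Phi$ is the matrix with rows $\phi(s)^\top$.

### 2.2 Temporal difference learning

The samples $(s_k,a_k,s_k')$, $k\ge0$, are independent, with $s_k\sim d^\mu$, $a_k\sim\mu(\cdot|s_k)$ and $s_k'\sim\mathcal P(s_k,a_k,\cdot)$. Write $\phi_k:=\phi(s_k)$, $\phi_k':=\phi(s_k')$ and

$$
\rho_k:=\frac{\pi(a_k|s_k)}{\mu(a_k|s_k)},\qquad 
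\delta_k(\xi):=r(s_k,a_k,s_k')+\gamma\phi_k'^\top\xi-\phi_k^\top\xi .
$$

Define

$$
A:=\Phi^\top D^\mu(I-\gamma P^\pi)\Phi,\qquad b:=\Phi^\top D^\mu R^\pi,\qquad C:=\Phi^\top D^\mu\Phi .
$$

The TD fixed point $\xi^*$ is the unique solution of $A\xi^*=b$. Thus $A$ is nonsingular, as both the statement and the proof of the original theorem presuppose. It follows that $C$ is positive definite: if $v^\top Cv=0$, then $D^\mu\Phi v=0$, so $v^\top A=0$ and $v=0$.

Put $A_k:=\phi_k(\phi_k-\gamma\rho_k\phi_k')^\top$ and $C_k:=\phi_k\phi_k^\top$. Multiplication by $\rho_k$ turns an average over $\mu(\cdot|s_k)$ into an average over $\pi(\cdot|s_k)$. Hence, for every fixed $\xi$,

$$
\mathbb E[A_k]=A,\qquad \mathbb E[C_k]=C,\qquad \mathbb E[\rho_k\delta_k(\xi)\phi_k]=b-A\xi. \tag{1}
$$

We write $\mathbb E_k$ for the average over the $k$-th sample with the earlier samples held fixed. The step-sizes are positive numbers satisfying the Robbins–Monro condition

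$$
\sum_{k=0}^\infty\alpha_k=\infty,\qquad \sum_{k=0}^\infty\alpha_k^2<\infty. \tag{2}
$$

## 3 Proving convergence through one quadratic expansion

The proof has three steps. Step 1 changes coordinates so that the parameter of BTD disappears from the mean update. Step 2 averages the expansion of a quadratic function of the error. Step 3 reads the same expansion along a single sample path.

### 3.1 Backstepping TD

Given $\eta\in\mathbb R$ and $\lambda_0,\xi_0\in\mathbb R^n$, BTD is the recursion

$$
\begin{aligned}
h_k&:=(\eta A_k-C_k)\lambda_k+\rho_k\delta_k(\xi_k)\phi_k,\\
\lambda_{k+1}&=\lambda_k+\alpha_kh_k,\\
\xi_{k+1}&=\xi_k+\alpha_k\big(\eta h_k+A_k^\top\lambda_k\big).
\end{aligned} \tag{3}
$$

Substituting the definitions of $A_k$ and $C_k$ gives the updates of Lim and Lee (2023, Algorithm 1) term by term. The case $\eta=0$ is GTD2.

We first record the linear algebra. For BTD it is used with $M=C$ and $B=A$.

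**Lemma 3.1.** *Let $M,B\in\mathbb R^{n\times n}$, where $B$ is nonsingular and $v^\top Mv>0$ for all $v\neq0$. On $\mathbb R^{2n}$ define*

$$
G:=\begin{bmatrix}-M&-B\\ B^\top&0\end{bmatrix},\qquad 
\langle w,w'\rangle:=w^\top w'+(Gw)^\top(Gw'),\qquad V(w):=\langle w,w\rangle .
$$

*Then there is $c>0$ such that $\langle w,Gw\rangle\le-cV(w)$ for all $w$.*

*Proof.* For $w=(\lambda,z)$, the terms containing $B$ cancel in $w^\top Gw$, leaving $w^\top Gw=-\lambda^\top M\lambda$. Apply this identity to $w$ and to $Gw$, and add:

$$
\langle w,Gw\rangle=-\lambda^\top M\lambda-(M\lambda+Bz)^\top M(M\lambda+Bz).
$$

The right side is negative unless $\lambda=0$ and $Bz=0$, that is, unless $w=0$. Let $-c$ be its maximum on the compact set $\{V=1\}$, and rescale. ∎

**Theorem 3.1** (Lim and Lee, 2023). *Suppose that (2) holds. For every $\eta\in\mathbb R$ and all $\lambda_0,\xi_0\in\mathbb R^n$, the iterates (3) satisfy $\xi_k\to\xi^*$ and $\lambda_k\to0$ with probability one.*

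*Proof.* **Step 1: coordinates.** Take $G$, $V$ and $c$ from Lemma 3.1 with $M=C$ and $B=A$. Set

$$
z_k:=\xi_k-\xi^*-\eta\lambda_k,\qquad w_k:=(\lambda_k,z_k),\qquad V_k:=V(w_k).
$$

Since $V_k\ge\|\lambda_k\|^2+\|z_k\|^2$, it suffices to prove that $V_k\to0$ almost surely.

By (3), $w_{k+1}=w_k+\alpha_kg_k$ with $g_k:=(h_k,A_k^\top\lambda_k)$. For some constant $K>0$,

$$
\mathbb E_k[g_k]=Gw_k,\qquad V(g_k)\le K(1+V_k). \tag{4}
$$

The equality follows from (1), because $(\eta A-C)\lambda_k+b-A\xi_k=-C\lambda_k-Az_k$. The inequality holds on every sample path, because $g_k$ is obtained from $w_k$ by one of finitely many affine maps, one for each possible sample. Each $w_k$ takes finitely many values, so $\mathbb E[V_k]$ is finite.

Fix $k_0$ such that $K\alpha_k\le c$ for all $k\ge k_0$. Both remaining steps use the expansion

$$
V_{k+1}=V_k+2\alpha_k\langle w_k,g_k\rangle+\alpha_k^2V(g_k). \tag{5}
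$$

**Step 2: average.** For $k\ge k_0$, (4), (5) and Lemma 3.1 give

$$
\mathbb E[V_{k+1}]-\mathbb E[V_k]\le-2c\alpha_k\mathbb E[V_k]+K\alpha_k^2\big(1+\mathbb E[V_k]\big)\le-c\alpha_k\mathbb E[V_k]+K\alpha_k^2 .
$$

Summing yields $c\sum_{k\ge k_0}\alpha_k\mathbb E[V_k]\le\mathbb E[V_{k_0}]+K\sum_k\alpha_k^2<\infty$. By monotone convergence,

$$
\sum_k\alpha_kV_k<\infty\quad\text{with probability one.} \tag{6}
$$

**Step 3: truncate and square.** Fix a sample path on which the sum in (6) is finite. Put $u_k:=\min\{V_k,1\}$ and $L:=1+2K+2c$. Then

$$
u_{k+1}\le u_k+L\alpha_k\qquad(k\ge k_0). \tag{7}
$$

Indeed, if $V_k\ge1$, then $u_{k+1}\le1=u_k$. If $V_k<1$, then $V(g_k)\le2K$. Hence $2\langle w_k,g_k\rangle\le V_k+V(g_k)\le1+2K$ and $\alpha_kV(g_k)\le2c$, and (5) gives (7).

Square (7) and sum from any $m\ge k_0$:

$$
\limsup_{k\to\infty}u_k^2\le u_m^2+\sum_{j\ge m}\big(2L\alpha_ju_j+L^2\alpha_j^2\big).
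$$

By (2) and (6), the last sum tends to zero as $m\to\infty$. Also $\liminf_m u_m=0$, because $\sum_m\alpha_mu_m<\infty$ while $\sum_m\alpha_m=\infty$. The right side can therefore be made arbitrarily small. Thus $u_k\to0$, and so $V_k\to0$. ∎

**Remark 3.1.** Convergence also holds in mean square. Step 2 gives $\limsup_k\mathbb E[V_k]\le\mathbb E[V_m]+K\sum_{j\ge m}\alpha_j^2$ for $m\ge k_0$, and it gives $\liminf_m\mathbb E[V_m]=0$.

### 3.2 Extending to single time-scale TDC and TDC++

This subsection is not needed for Theorem 3.1. Lemma 3.1 does not require $M$ to be symmetric, which allows the TDC variants to be treated together. For $\eta,\tau>0$ and $\beta,\kappa\in\mathbb R$, consider

$$
\begin{aligned}
h_k&:=\eta\big(\rho_k\delta_k(\xi_k)\phi_k-(C_k+\beta I)\lambda_k\big),\\
\lambda_{k+1}&=\lambda_k+\alpha_kh_k,\\
\xi_{k+1}&=\xi_k+\alpha_k\big(\kappa h_k+\tau A_k^\top\lambda_k\big).
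\end{aligned} \tag{8}
$$

**Theorem 3.2.** *Suppose that (2) holds and that $v^\top(C+\beta I+\kappa A)v>0$ for all $v\ne0$. From every initial point, the iterates (8) satisfy $\xi_k\to\xi^*$ with probability one.*

*Proof.* Set $z_k:=\sqrt{\eta/\tau}\,(\xi_k-\xi^*-\kappa\lambda_k)$ and $w_k:=(\lambda_k,z_k)$. Then $w_{k+1}=w_k+\alpha_kg_k$ with $g_k:=(h_k,\sqrt{\eta\tau}\,A_k^\top\lambda_k)$. Apply Lemma 3.1 with

$$
M=\eta(C+\beta I+\kappa A),\qquad B=\sqrt{\eta\tau}\,A .
$$

By (1), $\mathbb E_k[g_k]=(-M\lambda_k-Bz_k,\ B^\top\lambda_k)=Gw_k$. The inequality in (4) holds for the same reason as before. After (4), the proof of Theorem 3.1 uses nothing further about the algorithm, so $w_k\to0$ almost surely. ∎

**Remark 3.2.** The choice $\tau=1$ is the generalized TDC++ of Lim and Lee (2023). Taking also $\kappa=1/\eta$ gives TDC++ (Ghiassian et al., 2020), and then $\beta=0$ gives the single time-scale TDC of Maei (2011). The choice $\eta=1$, $\beta=0$, $\kappa=\tau$ is TDC with its $\xi$-update multiplied by $\tau$. The hypothesis of Theorem 3.2 is the definiteness property on which Lim and Lee's stability arguments for these variants rest. We use it in place of the scalar parameter conditions printed there.

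## 4 Comparison with earlier proofs

The table lists the results on which each route depends. The arguments for GTD2 transfer to BTD through Step 1.

| Proof | Mean dynamics | Random iterates |
|---|---|---|
| Lim and Lee (2023), BTD | Non-strict Lyapunov function and LaSalle's principle | Borkar–Meyn theorem |
| Sutton et al. (2009), GTD2 | Complex eigenvalues and the spectral criterion for stability | Borkar–Meyn theorem |
| Lee et al. (2021), GTD2 | Exponential stability theorem of Qu and Li (2019) | Borkar–Meyn theorem |
| Martingale method (Vidyasagar, 2022) | A separate stability proof, then a converse Lyapunov theorem | Theorem of Robbins and Siegmund (1971) |
| This paper | One identity applied twice | Monotone convergence and the square of (7) |

For linear recursions, the converse Lyapunov step amounts to solving a Lyapunov equation once the mean matrix is known to be Hurwitz, as in Nguyen et al. (2026). The martingale route could be shortened further by inserting the function of Cherukuri et al. (2018) directly. It would still need Lemma 3.1, Step 1 and a conditional version of Step 2. It would then invoke the Robbins–Siegmund theorem, and through it the supermartingale convergence theorem. Step 3 replaces both theorems by a scalar inequality and its square.

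The saving comes from the fact that the bound in (4) holds on every sample path. The general theorems assume such a bound only in conditional expectation, so they also cover unbounded noise, which Step 3 does not. In the finite MDP of Theorem 3.1 the pathwise bound is automatic, and no generality is lost.

## 5 Conclusion

We have proved the almost sure convergence of BTD, including GTD2, from one quadratic expansion, read first in expectation and then along a sample path. Independence of the samples enters only through the equality in (4). An extension to Markovian sampling in a finite MDP would therefore require only a new proof of (6).
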